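\documentclass[a4paper,fleqn]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathbb{B}_4}
\newcommand{\prob}[2]{\mathcal{P}_{#1}(#2)}
\newcommand{\X}{{\bigcirc}}
\newcommand{\F}{{\Diamond}}
\newcommand{\G}{{\Box}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\rX}{{\dot{\bigcirc}}}
\newcommand{\rF}{{\dot{\Diamond}}}
\newcommand{\rG}{{\dot{\Box}}}
\newcommand{\rU}{\mathbin{\dot{\mathbf{U}}}}
\newcommand{\rR}{\mathbin{\dot{\mathbf{R}}}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\name}[1]{\langle #1\rangle}
\newcommand{\ptime}{\textsc{PTime}}
\newcommand{\pspace}{\textsc{PSpace}}

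\begin{document}

\title{Robust Probabilistic Temporal Logics of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend polynomial-time model-checking of finite Markov chains from robust PCTL to robust PCTL$^*$ of any fixed width, a measure that counts an arbitrarily long non-branching, implication-free nest of eventually and always operators only once. The exponent is linear in the width, which is optimal under the exponential time hypothesis. Width one is already strictly more expressive than robust PCTL, which coincides with PCTL on finite Markov chains, but not on countable ones.
\end{abstract}

\section{Introduction}

An invariant that fails once and an invariant that never holds are equally false in classical temporal logic. The robust semantics of Tabuada and Neider~\cite{TN} tells them apart. It has five truth values, and an implication between two invariants is true if the guarantee is violated no more severely than the assumption. Zimmermann~\cite{Z} carried this semantics over to the probabilistic logics PCTL~\cite{HJ} and PCTL$^*$~\cite{ASB}. He proved that model-checking finite Markov chains is in \ptime{} for robust PCTL (rPCTL) and \pspace-complete for robust PCTL$^*$ (rPCTL$^*$), and asked whether rPCTL can be embedded into PCTL over finite Markov chains.

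There is a wide gap between these two logics. In rPCTL, a probability refers to a single temporal operator, so even the probability of a robust assume-guarantee property is outside its syntax. In rPCTL$^*$, a path formula with $n$ temporal operators is translated into a classical one, and the general algorithms for those~\cite{CY,CSS,BKKMW} are exponential in $n$. Their bounds are polynomial only if $n$ is at most logarithmic in the size of the input.

In this work, we show that the number of temporal operators can be replaced by a finer measure. We partition the operators of a path formula into \emph{blocks}. A block is either one next, until, or release operator, or a non-branching nest of eventually and always operators, interleaved with negations and with conjunctions and disjunctions with state formulas. Blocks may be nested and combined by any number of Boolean connectives, including robust implications. The \emph{width} is the number of blocks.

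Our main result (Theorem~\ref{thm:main}) is that, on finite Markov chains, blocks with $n_1,\ldots,n_k$ temporal operators can be handled in time polynomial in the input size and in
\[
(n_1+1)\cdots(n_k+1) \qquad\text{instead of}\qquad 2^{n_1+\cdots+n_k}.
\]
Hence, model-checking is in \ptime{} for every fixed width. The \ptime{} bound for rPCTL is the case $k=n_1=1$. To our knowledge, the bound is new for classical PCTL$^*$ as well.

The extension covers new properties. We answer Zimmermann's question by showing that rPCTL and PCTL are equally expressive on finite Markov chains, although not on countable ones (Theorems~\ref{thm:finite} and~\ref{thm:countable}). In contrast, there are formulas of width one and size $O(r)$ for which every equivalent formula nests $r$ temporal operators within one path formula (Theorem~\ref{thm:depth}). So, no rewriting of these formulas makes the earlier bounds polynomial.

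The main result is tight in two respects. Under the exponential time hypothesis, the exponent cannot be sublinear in the width (Theorem~\ref{thm:eth}). Also, admitting next, until, release, or implication inside a nest makes a single nest NP-hard (Theorem~\ref{thm:maximal}). For implication, the same formulas are tractable under the classical semantics. Thus, although robustness is free for PCTL and for PCTL$^*$, it is not free for a fragment in between, unless $\ptime=\mathrm{NP}$.

Finally, our bound extends to Markov decision processes if no block is nested in another one. Without this restriction, width three is \pspace-hard there (Theorem~\ref{thm:mdp}).

\section{Preliminaries}

We fix a finite non-empty set $AP$ of atomic propositions. A discrete-time Markov chain (DTMC) is a tuple $\M=(S,s_I,\delta,\ell)$ with initial state $s_I\in S$, rational transition probabilities $\delta\colon S\times S\to[0,1]$, and labeling $\ell\colon S\to 2^{AP}$. It is finite unless we say otherwise, and $|\M|$ is the length of its binary encoding. We write $\mu_s$ for the usual measure on the paths starting in $s$, and $\pi(n)$ for the $n$-th state of a path $\pi$.

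The state formulas $\phi$ and path formulas $\Phi$ of rPCTL$^*$ are given by
\begin{align*}
\phi &::= p \mid \neg\phi \mid \phi\wedge\phi \mid \phi\vee\phi \mid \phi\to\phi \mid \prob{\sim\lambda}{\Phi},\\
\Phi &::= \phi \mid \neg\Phi \mid \Phi\wedge\Phi \mid \Phi\vee\Phi \mid \Phi\to\Phi \mid \rX\Phi \mid \rF\Phi \mid \rG\Phi \mid \Phi\rU\Phi \mid \Phi\rR\Phi,
\end{align*}
where $p\in AP$, ${\sim}\in\set{<,\le,=,\ge,>}$, and $\lambda\in[0,1]$ is rational. In rPCTL, the argument of each $\mathcal P$ is one temporal operator applied to state formulas. As in~\cite{Z}, the size $|\phi|$ is the number of distinct subformulas plus the maximal length of a threshold.

A formula $\chi$ has a value $V(\cdot,\chi)$ in $\B=\set{1111\succ0111\succ0011\succ0001\succ0000}$ at each state or path. We write $\chi[j]$ for the two-valued property that the $j$-th bit of this value is $1$. Using undotted operators with their classical meaning, the semantics of~\cite{Z} reads as follows.
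\begin{itemize}
\item $p[j]\equiv p$ and $(\neg\chi)[j]\equiv\neg(\chi[1])$. On a path, state formulas are evaluated in the first state.
\item The operators $\wedge$, $\vee$, $\rX$, $\rF$, and $\rU$ act classically on each bit.
\item $(\chi\to\chi')[j]\equiv\chi'[j]\vee\bigwedge_{i=1}^4(\neg(\chi[i])\vee\chi'[i])$. In particular, $\chi\to\chi'$ has value $1111$ iff the value of $\chi$ is at most that of $\chi'$.
\item The four bits of $\rG\Phi$ are $\G\Phi[1]$, $\F\G\Phi[2]$, $\G\F\Phi[3]$, and $\F\Phi[4]$.
\item $(\Phi\rR\Psi)[1]\equiv\Phi[1]\R\Psi[1]$, and $(\Phi\rR\Psi)[j]\equiv\F\Phi[j]\vee(\rG\Psi)[j]$ for $j>1$.
\item $\prob{\sim\lambda}{\Phi}[j]$ holds in $s$ iff $\mu_s(\Phi[i])\sim\lambda$ for some $i\le j$.\footnote{This is the definition given in~\cite{Z} for rPCTL$^*$, and we treat rPCTL as a fragment. The bitwise definition given there for rPCTL agrees with it for $\ge$ and $>$. For the other comparisons, it need not produce an element of $\B$.}
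\end{itemize}
These clauses translate every bit into PCTL$^*$, at most doubling the nesting depth of temporal operators. Conversely, the first bit of an implication-free formula is its classical truth value. The model-checking problem asks whether $V(s_I,\phi)\succeq t$, given $\M$, $\phi$, and $t\in\B$.

For a subset $A$ of an alphabet $\Sigma$, let $\Inf(A)$ be the set of words in $\Sigma^\omega$ with infinitely many letters from $A$, and let $\Fin(A)$ be its complement. A (generalized Rabin) \emph{pair} of degree $r\ge0$ is a language $\Fin(A_0)\cap\Inf(A_1)\cap\cdots\cap\Inf(A_r)$. Pairs are closed under intersection.

A Büchi automaton, possibly with several initial states, is \emph{unambiguous} (a UBA) if no word has two accepting runs. Every $\omega$-regular language has a UBA~\cite{Arnold}. Given a DTMC, a state $s$, and a UBA for $L\subseteq S^\omega$, one can compute $\mu_s(L)$ in polynomial time~\cite{BKKMW}. We also need three standard constructions.
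\begin{enumerate}
\item[(U1)] UBAs with $q_1,\ldots,q_r$ states yield one with $r\prod_i q_i$ states for the intersection: take the product with a deterministic round-robin counter. If their languages are pairwise disjoint, they yield one with $\sum_i q_i$ states for the union.
\item[(U2)] Relabeling the transitions of a UBA for $L$ yields a UBA for the preimage of $L$ under a letter-to-letter map. The same holds for the image, provided that the map is injective on $L$.
\item[(U3)] A pair of degree $r$ has a UBA with $O(r+1)$ states: guess the last letter from $A_0$, if there is one, and wait cyclically for $A_1,\ldots,A_r$.
\end{enumerate}

\section{Robust PCTL}

We first determine which properties are covered by the known \ptime{} bound. On finite DTMCs, it suffices to apply the textbook definitions of persistence and recurrence in PCTL~\cite[Section~10.2]{BK} to each bit.

\begin{theorem}\label{thm:finite}
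Given an rPCTL formula $\phi$ and $t\in\B$, one can compute in polynomial time a PCTL formula of size $O(|\phi|)$ that holds in a state $s$ of a finite DTMC iff $V(s,\phi)\succeq t$.
\end{theorem}

\begin{proof}
The case $t=0000$ is trivial, so it suffices to translate the four bits of each subformula. For a PCTL formula $\psi$, let $\alpha(\psi)=\prob{\ge1}{\G\psi}$ and $\beta(\psi)=\prob{\ge1}{\G\prob{>0}{\F\psi}}$. The former says that all reachable states satisfy $\psi$, and the latter that $\psi$ can be reached from all reachable states.

Almost every path enters a bottom strongly connected component $K$ and visits all its states infinitely often. On such a path, both $\F\G\psi$ and $\F\alpha(\psi)$ hold iff all states of $K$ satisfy $\psi$. Likewise, both $\G\F\psi$ and $\F\beta(\psi)$ hold iff some state of $K$ satisfies $\psi$. As $\F$ distributes over $\vee$, each of the last three bits of $\rG\psi$ and $\psi'\rR\psi$ is almost surely equivalent to $\F$ applied to a PCTL formula, once $\psi$ and $\psi'$ have been translated. All other clauses of the semantics stay within PCTL. Each subformula of $\phi$ contributes a constant number of new subformulas.
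\end{proof}

Our inexpressiveness results rest on the following lemma. It says that a formula can compare a probability to a threshold only if one of its path formulas has exactly this probability or the complementary one.

Let $\M$ be a possibly countable DTMC with states $s$, $s_+$, and $s_-$, where just one path starts in $s_+$ and just one in $s_-$. For rational $x,y>0$ with $x+y<1$, we obtain $\M_{x,y}$ by adding an unlabeled initial state $\iota$ that moves to $s$, $s_+$, and $s_-$ with probabilities $x$, $y$, and $1-x-y$.

\begin{lemma}\label{lem:mix}
Let $\theta\in[0,1]$ and let $\psi$ be a PCTL$^*$ formula such that, for all $x$ and $y$ as above, $\M_{x,y}$ satisfies $\psi$ iff $x\theta+y\ge\frac12$. Then, for some subformula $\prob{\sim\lambda}{\Phi}$ of $\psi$ and some assignment of truth values at $\iota$ to the maximal state subformulas of $\Phi$, we have $\mu_s(\set{\pi\mid\iota\pi\models\Phi})\in\set{\theta,1-\theta}$.
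\end{lemma}

\begin{proof}
Truth values in the states of $\M$ do not depend on $x$ and $y$, as $\iota$ has no predecessor. So, for each subformula $\prob{\sim\lambda}{\Phi}$ and each assignment at $\iota$, the number $\mu_\iota(\Phi)-\lambda$ is an affine function
\[
(u-v')x+(v-v')y+v'-\lambda.
\]
Here, $u=\mu_s(\set{\pi\mid\iota\pi\models\Phi})$, and $v,v'\in\set{0,1}$ are the corresponding values for $s_+$ and $s_-$. By induction over subformulas, the signs of these finitely many functions determine whether $\psi$ holds in $\iota$.

The line $x\theta+y=\frac12$ meets the open triangle of admissible parameters in a segment. Suppose that no non-zero function in our list vanishes on the whole line. Then, all signs are constant near some point of the segment. This is impossible, as there are rational points on both sides of the line arbitrarily close to it. Hence, one of the functions is a non-zero multiple of $x\theta+y-\frac12$. Comparing coefficients yields $v\neq v'$ and $u-v'=(v-v')\theta$, i.e., $u\in\set{\theta,1-\theta}$.
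\end{proof}

As a first application, we show that Theorem~\ref{thm:finite} needs finiteness.

\begin{theorem}\label{thm:countable}
No PCTL formula expresses $V(s_I,\prob{\ge1/2}{\rG p})\succeq0111$ on all countable DTMCs.
\end{theorem}

\begin{proof}
Consider the random walk on $\mathbb Z$ that moves from $n$ to $n+1$ with probability $\frac23$ if $n>0$, $\frac47$ if $n=0$, and $\frac14$ if $n<0$, and to $n-1$ otherwise. Add absorbing states $s_+$ and $s_-$, label $s_+$ and the positive integers with $p$, and let $s=0$.

Define $H(n)=1-2^{-n}$ for $n\ge0$ and $H(n)=3^n-1$ for $n\le0$. Along the walk, $H$ is a bounded martingale, so it converges almost surely. As $H$ is injective, the walk almost surely visits each state finitely often and thus tends to $+\infty$ or $-\infty$. Both limits have probability $\frac12$, since $H(0)=0$ and $H(\pm\infty)=\pm1$. So, $\mu_0(\F\G p)=\frac12$, and our property holds in $\M_{x,y}$ iff $\frac x2+y\ge\frac12$.

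Every PCTL path formula $\Phi$ is a next formula, or is equivalent to an until formula or its negation. Hence, the set of paths $\pi$ from $0$ with $\iota\pi\models\Phi$ is empty, full, or defined by a possibly negated until formula. By Lemma~\ref{lem:mix}, it suffices to show $\mu_0(S'\U S'')\neq\frac12$ for all $S',S''\subseteq\mathbb Z$.

A path satisfies $S'\U S''$ iff it visits $D=S''\cup(\mathbb Z\setminus S')$ and its first such visit is in $S''$. If $D$ is empty or contains $0$, the probability is $0$ or $1$. Otherwise, let $i$ and $j$ be the least positive integers with $i\in D$ and $-j\in D$, where at most one of them is $\infty$. Stopped at $D$, the martingale converges to $H(i)$ with some probability $q$, and to $H(-j)$ otherwise. Thus, $q(1-2^{-i})=(1-q)(1-3^{-j})$. As $2^{-i}\neq3^{-j}$, we have $q\neq\frac12$. Finally, $\mu_0(S'\U S'')\in\set{0,q,1-q,1}$.
\end{proof}

\section{Robust PCTL\boldmath$^*$ of Bounded Width}

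The \emph{skeleton} of a path formula is the directed acyclic graph of its subformulas in which state formulas are leaves, i.e., we do not descend into them. An inner node is \emph{temporal} if its outermost operator is temporal. It is \emph{light} if it has one of the forms
\[
\neg\Theta,\qquad \rF\Theta,\qquad \rG\Theta,\qquad \phi\wedge\Theta,\qquad \phi\vee\Theta,
\]
up to the order of the operands, where $\phi$ is a state formula. We call $\Theta$ its \emph{argument}.

We link two light nodes if the first is the argument of the second and has no other parent. The links partition the light nodes into maximal sequences. Each such sequence that contains a temporal node is a \emph{light block}. Its \emph{top} is its outermost node, and its \emph{input} is the argument of its innermost node. In addition, each node with outermost operator $\rX$, $\rU$, or $\rR$ is a block by itself. It is its own top, and its operands are its inputs. All inner nodes outside of blocks are Boolean.

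The \emph{length} of a block is its number of temporal nodes. A path formula whose blocks have lengths $n_1,\ldots,n_k$ has \emph{width} $k$ and \emph{weight} $\prod_{i=1}^k(n_i+1)$. The width and weight of a state formula are the maxima over the arguments of all its $\mathcal P$-operators (or $0$ and $1$ if there are none). For a path formula of width $k\ge1$ and weight $W$ with $n$ temporal nodes, we have
\[
2^k\le W\le(1+n/k)^k\le2^n.
\]

\begin{example}\label{ex}
Formulas of rPCTL have width at most one and weight at most two. Now, let $\phi_0,\ldots,\phi_n$ be rPCTL formulas and consider
\[
\mathcal P_{\ge.9}\Big(\rG a\to\rG\big(\neg\phi_0\vee\rF(\phi_1\wedge\rF(\phi_2\wedge\cdots\wedge\rF\phi_n))\big)\Big).
\]
Its guarantee asks that each request $\phi_0$ is followed by the stages $\phi_1,\ldots,\phi_n$ in this order. The assumption and the guarantee form one block each. So, the width is two and the weight is $2(n+2)$.
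\end{example}

\subsection{Expressiveness}

The temporal operators of a block cannot be distributed over several short path formulas. In particular, the case $r=2$ below shows that width one is strictly more expressive than rPCTL on finite DTMCs.

\begin{theorem}\label{thm:depth}
For every $r\ge1$, there is a formula $\phi_r$ of width one and size $O(r)$ with the following property. If $\psi$ is an rPCTL$^*$ formula and $t\in\B$ is such that $V(s_I,\psi)\succeq t$ iff $V(s_I,\phi_r)=1111$ on all finite DTMCs, then some skeleton in $\psi$ contains $r$ nested temporal nodes.
\end{theorem}

\begin{proof}
Let $\Psi_0=\rF p$, $\Psi_{i+1}=\rF(p\wedge\rF(\neg p\wedge\Psi_i))$, and $\phi_r=\prob{\ge1/2}{\Psi_r}$. The translation into PCTL$^*$ at most doubles the temporal depth of skeletons. So, it suffices to show that an equivalent PCTL$^*$ formula has a skeleton of temporal depth at least $2r-1$.

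Consider a DTMC in which $s$ moves to $s'$ with probability $\frac13$ and to the absorbing state $s_-$ otherwise, and $s'$ moves to $s$. Of these states, only $s$ is labeled with $p$. Let $s_+$ lie on a separate deterministic cycle of length two with exactly one $p$-state. The path $\pi_N=(ss')^Ns\,s_-^\omega$ has probability $2\cdot3^{-N-1}$, and $\iota\pi_N$ satisfies $\Psi_r[1]$ iff $N\ge r$. So, Lemma~\ref{lem:mix} applies with $\theta=\mu_s(\set{\pi_N\mid N\ge r})$ and yields a path formula $\Phi$. Ternary expansions with digits $0$ and $2$ are unique. Therefore, $\set{N\mid\iota\pi_N\models\Phi}$ is $\set{N\mid N\ge r}$ or its complement. In particular, $\Phi$ distinguishes $\iota\pi_{r-1}$ from $\iota\pi_r$. By the expansion laws of the temporal operators, some node of its skeleton distinguishes $\pi_{r-1}$ from $\pi_r$.

We conclude with a stuttering argument (cf.~\cite{KS}). Let $\sigma_i$ be the suffix of a long $\pi_N$ that has exactly $i$ states before $s_-$, so $\pi_N=\sigma_{2N+1}$. We claim that a formula of temporal depth at most $d$ agrees on $\sigma_i$ and $\sigma_{i+2}$ for all $i\ge d+1$. The induction is immediate for state formulas, Boolean connectives, and $\X$. The other operators reduce to until. If $y_i$ is the truth value of an until formula on $\sigma_i$, then expanding it twice gives $y_i=g(y_{i-2})$ and $y_{i+2}=g(y_i)$ for a monotone $g\colon\set{0,1}\to\set{0,1}$. The function $g$ is the same in both equations by the induction hypothesis. As $g\circ g=g$, the claim follows. Hence, distinguishing $\sigma_{2r-1}$ from $\sigma_{2r+1}$ requires $d\ge2r-1$.
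\end{proof}

\subsection{Model-checking}

We now come to our main result.

\begin{theorem}\label{thm:main}
rPCTL$^*$ model-checking on finite DTMCs can be solved in time polynomial in $|\M|$, $|\phi|$, and the weight of $\phi$. In particular, it takes time $|\M|^{O(1)}\cdot|\phi|^{O(k)}$ for formulas of width at most $k$, where $k\ge1$, and is in \ptime{} for every fixed $k$.
\end{theorem}

The idea is to read a path backwards. Once an eventually formula has become true, it stays true, so the formulas below it in its block no longer matter. Hence, an automaton only has to store the outermost one that is true. As it forgets the others, it also needs a separate, small certificate for their behavior in the limit.

We begin with a normal form. A function $f\colon\Sigma\times\set{0,1}\to\set{0,1}$ is \emph{positive} if $f(a,0)\le f(a,1)$ for all $a$. It is \emph{negative} if it is not positive and $f(a,0)\ge f(a,1)$ for all $a$. A \emph{cascade} of length $m$ over $\Sigma$ is a sequence $f_1,\ldots,f_m$ of functions, each positive or negative. On a word $w\in\Sigma^\omega$, it defines the bits
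\[
x_0(n)=1\qquad\text{and}\qquad x_l(n)=\max_{n'\ge n}f_l(w(n'),x_{l-1}(n'))\quad\text{for }1\le l\le m.
\]

Fix a path formula and assume that the values of the leaves of its skeleton are known in all states. A light block can then be evaluated on any word over $S\times\B$, where the second component supplies the values of its input.

\begin{lemma}\label{lem:normal}
For a light block of length $r$ and a bit index $j$, one can compute in polynomial time a cascade of length $m$, $1\le m\le2r$, over $S\times\B$ and a function $g$ such that, on every word $w$, the $j$-th bit of the top at position $n$ is $g(w(n),x_m(n))$.
\end{lemma}

\begin{proof}
We construct such a representation, with $g$ positive or negative, for all four bits of all nodes of the block, from the inside out. The $j$-th bit of the input is represented by the empty cascade and $g((s,t),x)=t[j]$.

Each bit of a light node is obtained from \emph{one} bit of its argument by classical negations, conjunctions or disjunctions with a property of the current state, and applications of $\F$. Here, we write $\G$ as $\neg\F\neg$. The Boolean operations only modify $g$, which stays positive or negative. To apply $\F$, append $g$ to the cascade and continue with the function $(a,x)\mapsto x$. A temporal node needs one or two applications of $\F$, and the other nodes need none.
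\end{proof}

Fix a cascade of length $m\ge1$. The \emph{height} of a bit vector $x=(x_0,\ldots,x_m)$ with $x_0=1$ is the largest $l$ with $x_l=1$. For $a\in\Sigma$, define the vector $x=\mathrm{pre}_a(x')$ by
\begin{equation}\label{eq:pre}
x_0=1\qquad\text{and}\qquad x_l=\max\set{x'_l,\,f_l(a,x_{l-1})}.
\end{equation}
On every word $w$, we have $x(n)=\mathrm{pre}_{w(n)}(x(n+1))$. So, the height of $x(n)$ is non-increasing in $n$. Let $T_h$ be the set of words on which it is eventually $h$. The sets $T_0,\ldots,T_m$ partition $\Sigma^\omega$.

\begin{lemma}\label{lem:height}\leavevmode
\begin{enumerate}
\item The height of $\mathrm{pre}_a(x')$ depends only on $a$ and the height $h$ of $x'$. We denote it by $a\cdot h$, and have $a\cdot h\ge h$.
\item Each $T_h$ is a disjoint union of at most $m+1$ pairs of degree at most $m$, which can be computed in polynomial time.
\end{enumerate}
\end{lemma}

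\begin{proof}
1. By~\eqref{eq:pre}, we have $x_h=1$ and $x_l=f_l(a,x_{l-1})$ for $l>h$. So, $a$ and $h$ determine $x_h,\ldots,x_m$, and these bits include the highest $1$.

2. Let $e_l$ be the limit of the non-increasing sequence $x_l(n)$, and let $A_l^b=\set{a\mid f_l(a,b)=1}$. Then, $e_0=1$ and
\begin{equation}\label{eq:limit}
e_l=1\quad\text{iff}\quad w\in\Inf(A_l^{e_{l-1}}).
\end{equation}
Let $E_l^b$ be the set of words with $e_l=b$, so $E_0^1=\Sigma^\omega$ and $E_0^0=\emptyset$. As $f_l$ is positive or negative, one of $A_l^0$ and $A_l^1$ contains the other. Call the smaller one $A$ and the larger one $B$. If $f_l$ is positive, then~\eqref{eq:limit} gives the disjoint unions
\begin{align*}
E_l^1&=\Inf(A)\;\uplus\;\big(\Fin(A)\cap\Inf(B)\cap E_{l-1}^1\big),\\
E_l^0&=\Fin(B)\;\uplus\;\big(\Fin(A)\cap\Inf(B)\cap E_{l-1}^0\big).
\end{align*}
If $f_l$ is negative, the same holds with $E_{l-1}^0$ and $E_{l-1}^1$ exchanged. Each right-hand side refers to only one set of level $l-1$. So, by induction, $E_l^b$ is a disjoint union of at most $l+1$ pairs of degree at most $l$. Finally, $T_h$ is defined by $e_h=1$ and $e_{h+1}=\cdots=e_m=0$. By~\eqref{eq:limit}, this means
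\[
T_h=E_h^1\cap\Fin(A_{h+1}^1\cup A_{h+2}^0\cup\cdots\cup A_m^0),
\]
where the union is empty for $h=m$.
\end{proof}

\begin{lemma}\label{lem:uba}
The language of all words $(w(n),x_m(n))_{n\ge0}$ with $w\in\Sigma^\omega$ has a UBA with $O(m^4)$ states, which can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\mathcal A_h$ have the states $0,\ldots,m$, all of them initial and only $h$ accepting. For each $a$ and $h'$, it has a transition from $a\cdot h'$ to $h'$ with label $(a,b)$, where $b=1$ iff $a\cdot h'=m$.

Runs are non-increasing, so an accepting run is eventually constant with value $h$. Also, each state of a run is determined by the next state and the letter from $\Sigma$. Hence, for each $w\in\Sigma^\omega$, there is at most one accepting run whose labels have first component $w$. If $w\in T_h$, then the heights of the vectors $x(n)$ form such a run by Lemma~\ref{lem:height}, and the second component of its labels is $x_m$.

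Thus, our language is the disjoint union, over all $h$ and all pairs $P$ in the decomposition of $T_h$, of the sets of words accepted by $\mathcal A_h$ whose first component is in $P$. There are at most $(m+1)^2$ such sets. Each has a UBA with $O(m^2)$ states by (U1)--(U3).
\end{proof}

It remains to compose the automata for the individual blocks.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compute the values of all state subformulas in all states, from the inside out. Only subformulas $\prob{\sim\lambda}{\Phi}$ need attention. Let $\Phi$ have blocks of lengths $n_1,\ldots,n_k$ and weight $W$. By~\cite{BKKMW}, it suffices to construct, for each $j$, a UBA over $S$ for $\Phi[j]$ in time polynomial in $|S|$, $|\Phi|$, and $W$.

Consider the alphabet $\Gamma=S\times\B^k$, which has at most $|S|\cdot W^3$ letters. A letter $(s,t_1,\ldots,t_k)$ assigns values to nodes of the skeleton. Leaves get their value in $s$, the top of the $i$-th block gets $t_i$, and the Boolean nodes outside of blocks are evaluated from their children. A node of a block other than its top has a single parent, which is the next node of this block. Therefore, the assignment is well-defined, and it covers $\Phi$ and the inputs of all blocks.

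Call a word over $\Gamma$ \emph{consistent} for a block if, at all positions, the value assigned to the top is the one obtained by evaluating the block on the sequence of states and assigned input values. We claim that the words consistent for the $i$-th block have a UBA with at most $(n_i+1)^c$ states, for an absolute constant $c$.
\begin{itemize}
\item For $\rX$, $\rU$, and $\rR$, they form the preimage of a fixed $\omega$-regular language over $\B^2$ or $\B^3$. So, a UBA of constant size exists by (U2).
\item For a light block, we treat the four bits of the top separately. Take the cascade and the function $g$ from Lemma~\ref{lem:normal}. The map $(a,b)\mapsto(a,g(a,b))$ is injective on the language of Lemma~\ref{lem:uba}, because the first component of a word in that language determines the second. Taking the image, and then the preimage in $\Gamma^\omega$, we obtain a UBA with $O(n_i^4)$ states that checks this bit at all positions. We intersect the four automata.
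\end{itemize}
Next, intersect these $k$ automata and a two-state deterministic one which checks that the first letter assigns to $\Phi$ a value whose $j$-th bit is $1$. By (U1), the result is a UBA with at most $2(k+1)W^c$ states.

By induction over the skeleton, each word over $S$ has exactly one extension to $\Gamma$ that is consistent for all blocks, namely the one with the true values of the tops. So, the projection to $S$ is injective on the accepted language, and its image is $\Phi[j]$. By (U2), we obtain the desired UBA. Every step takes time polynomial in $|\Gamma|$, $|\Phi|$, and the number of states.

For the second statement, note that $n_i+1\le|\phi|$, and hence $W\le|\phi|^k$.
\end{proof}

\subsection{Lower Bounds}

Our reductions use one atomic proposition $p$ and share the following setup. Let $G$ be a directed acyclic graph with a start vertex and a unique vertex $z$ without successors. Number the set $I$ of the other vertices from $1$ to $N$. The DTMC $\M_G$ consists of these vertices and a state $\bot$, which is the only one labeled with $p$. The states $z$ and $\bot$ are absorbing. Vertex $i$ moves to $\bot$ with probability $\frac{i}{N+1}$ and divides the remaining probability equally among its successors in $G$.

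The numbers $\delta(s,\bot)$ are pairwise distinct. So, for a set $A$ of states, the rPCTL formula
\[
\name A=\bigvee\nolimits_{s\in A}\prob{=\delta(s,\bot)}{\rX p}
\]
has value $1111$ in $A$ and $0000$ elsewhere, where $\name\emptyset=p\wedge\neg p$. A path from the start vertex is \emph{complete} if it reaches $z$. Every complete path has positive probability, and all other paths from the start vertex reach $\bot$. Hence, for every path formula $\Phi$,
\begin{equation}\label{eq:complete}
V(s_I,\prob{<1}{\rF(p\vee\Phi)})=1111\quad\text{iff some complete path violates }\F\Phi[1].
\end{equation}

Given sets $C_1,\ldots,C_n$ and $R_1\subseteq\cdots\subseteq R_n$ of vertices, let $C_{n+1}=\emptyset$ and define
\[
\Delta_1=\rF\name{C_1}\qquad\text{and}\qquad\Delta_{l+1}=\rF\big(\name{C_{l+1}}\vee(\name{R_l}\wedge\Delta_l)\big).
\]
We call $\Delta_{n+1}$ a \emph{selector}. Suppose that a path visits $C_c$ once, visits no other $C_l$, and visits $R_n$ only before $C_c$. Then, the selector is equivalent to $\F R_c$ on all suffixes of the path. Indeed, $\Delta_l$ is false for $l<c$, and $\Delta_c\equiv\F C_c$ holds at each visit to $R_c$. Thus, $\Delta_{c+1}\equiv\F R_c$, and this is preserved since $\F(R_l\wedge\F R_c)\equiv\F R_c$ for $l\ge c$. When using several selectors, we prefix their formulas $\name{C_1}$ with different numbers of double negations. Then, they share no inner nodes, and each lies within a single block.

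The first lower bound concerns the exponent in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:eth}
Unless the exponential time hypothesis fails, there is no computable function $f$ such that rPCTL$^*$ model-checking can be solved in time $f(k)\cdot(|\M|+|\phi|)^{o(k)}$, where $k$ is the width of $\phi$. This holds already for implication-free formulas and $t=1111$, i.e., for PCTL$^*$.
\end{theorem}

\begin{proof}
Under the hypothesis, the existence of a $k$-clique in a graph with vertices $1,\ldots,n$ cannot be decided in time $f(k)\cdot n^{o(k)}$~\cite{CHKX}. Given such a graph with at least one edge, we build $G$ from layers between the start vertex and $z$, with all edges between consecutive layers. First, there is a layer for all $1\le i<j\le k$. It has a vertex for each ordered pair $(u,v)$ of adjacent vertices, which \emph{claims} $u$ for $i$ and $v$ for $j$. Then, for each $i\le k$, there is a layer with vertices $(i,1),\ldots,(i,n)$, where $(i,u)$ \emph{commits} $i$ to $u$. A $k$-clique exists iff all claims agree with the commitments on some complete path.

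For each $i$, take the selector in which $C_l=\set{(i,l)}$ and $R_l$ is the set of vertices claiming a value smaller than $l$ for $i$. It detects a claim for $i$ that is smaller than the commitment. A second selector, for the reversed order of the values, detects a larger claim. Let $\Phi$ be the disjunction of these $2k$ selectors. By~\eqref{eq:complete}, the formula $\prob{<1}{\rF(p\vee\Phi)}$ has value $1111$ iff there is a $k$-clique. Its width is $2k+1$, and the instance is constructed in time $(n+k)^{O(1)}$.
\end{proof}

The second lower bound shows that none of the remaining operators can be declared light, unless $\ptime=\mathrm{NP}$.

\begin{theorem}\label{thm:maximal}
Fix one of the seven operations that map $\Theta$ to
\[
\rX\Theta,\qquad\phi\rU\Theta,\qquad\Theta\rU\phi,\qquad\phi\rR\Theta,\qquad\Theta\rR\phi,\qquad\phi\to\Theta,\qquad\Theta\to\phi.
\]
Model-checking is NP-hard for formulas $\prob{<1}{\Psi}$ in which $\Psi$ is built from an rPCTL formula by this operation and the light ones, with all side formulas $\phi$ in rPCTL. For the two implications, the same problem under the classical semantics is in \ptime.
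\end{theorem}

\begin{proof}
Classically, implications can be rewritten with $\neg$ and $\vee$. The result has width at most one, so the last claim follows from Theorem~\ref{thm:main}.

For hardness, take a propositional formula in conjunctive normal form with $n$ variables and $m$ non-empty clauses. We encode assignments by words in $\set{01,10}^n$. Two such words are equal as soon as the second has a $1$ wherever the first has one. Build a layered graph $G$ whose complete paths spell the words $w_1\cdots w_m$ in which $w_i$ encodes an assignment satisfying the $i$-th clause. The start vertex forms layer $0$, the bits are written in layers $3,6,\ldots,6nm$, and $6n+1$ further layers precede $z$. A vertex only has to store its layer, the last bit, and whether the current clause is already satisfied. We remove the vertices that do not lead to $z$.

For $l\le2n$, let $A_l$ and $B_l$ be the sets of vertices that write $1$ and $0$, respectively, at the $l$-th place of some $w_i$. Let $A=\bigcup_lA_l$ and $B=\bigcup_lB_l$. On a complete path, each of the properties
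\[
\F(A\wedge\X^{6n}B)\qquad\text{and}\qquad D_{2n},\quad\text{where }D_l=\bigvee\nolimits_{1\le i\le l}\F(A_i\wedge\F B_i),
\]
is violated iff $w_1=\cdots=w_m$. Such a path exists iff the given formula is satisfiable. By~\eqref{eq:complete}, it suffices to find a formula $\Phi$ of the required shape such that $\F\Phi[1]$ expresses one of these properties on complete paths.

For the next operator, take $\Phi=\name A\wedge\rX^{6n}\name B$. For until, let $L_i$ be the set of vertices in $I$ whose layer is congruent to $i$ modulo $3$. At a position in $L_i$ that is followed by two more vertices of $I$, we have
\[
\X\Theta\;\equiv\;L_i\U(L_{i+1}\wedge\Theta)\;\equiv\;(L_i\vee\Theta)\U L_{i+2}.
\]
As $A\subseteq L_0$, we can replace the next operators from the outside in, using $i=0,1,2,\ldots$ and either form. For release, we additionally use $\Theta\U\Theta'\equiv\neg(\neg\Theta\R\neg\Theta')$. All these formulas are implication-free, so their first bits behave classically.

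For implication, we store information in the fourth bit. In $I$, the formula $\eta=\prob{\ge1}{\rG\name I}$ has value $0001$, and $\eta'=\prob{\ge1}{\rG\neg\name I}$ has value $0111$. Depending on the available operation, let $\Test_l(\Theta)$ be
\[
\neg\neg\big((\eta\vee\neg\name{A_l})\to\Theta\big)\qquad\text{or}\qquad\neg\big(\Theta\to(\eta'\wedge\neg\name{A_l})\big).
\]
At a position in $I$, both formulas have value $1111$ if $\Theta[1]\vee(A_l\wedge\Theta[4])$ holds, and $0000$ otherwise. At $z$, both have value $0000$ if $\Theta$ does. With $B_{2n+1}=\emptyset$, define
\[
\Theta_1=\rF(\eta\wedge\name{B_1})\qquad\text{and}\qquad\Theta_{l+1}=\rF\big((\eta\wedge\name{B_{l+1}})\vee\Test_l(\Theta_l)\big).
\]
We claim that $\Theta_l[1]\equiv D_{l-1}$ and $\Theta_l[4]\equiv D_{l-1}\vee\F B_l$ on all suffixes of complete paths. This is clear for $l=1$, as $D_0$ is false. If it holds for $l$, then all bits of $\Test_l(\Theta_l)$ are equivalent to $D_{l-1}\vee(A_l\wedge\F B_l)$, and applying $\F$ gives $D_l$. The disjunct $\eta\wedge\name{B_{l+1}}$ contributes $\F B_{l+1}$ to the fourth bit and nothing to the first. This proves the claim, and we take $\Phi=\Theta_{2n+1}$.
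\end{proof}

\section{Markov Decision Processes}

A (finite) Markov decision process (MDP) offers in each state a non-empty finite set of rational successor distributions. A scheduler $\sigma$, which may use randomization and the history, chooses among them and induces measures $\mu_s^\sigma$. Following the usual convention~\cite{BdA}, we let $\prob{\sim\lambda}{\Phi}[j]$ hold in $s$ iff there is an $i\le j$ such that $\mu^\sigma_s(\Phi[i])\sim\lambda$ for all $\sigma$. For a given union of pairs over the states of an MDP, the maximal probability is attained and can be computed in polynomial time~\cite[Section~3.1]{CGK}.

A formula is \emph{unnested} if the inputs of all blocks in all its skeletons are state formulas. The blocks themselves may be arbitrarily long. All formulas in Example~\ref{ex}, including those of rPCTL, are unnested.

\begin{theorem}\label{thm:mdp}\leavevmode
\begin{enumerate}
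\item Model-checking an MDP against an unnested rPCTL$^*$ formula can be solved in time polynomial in the size of the input and the weight of the formula. In particular, it is in \ptime{} for every fixed width.
\item For formulas that need not be unnested, the problem is \pspace-hard for width three.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We first construct a small deterministic automaton for a cascade of length $m$. Extend the notation of Lemma~\ref{lem:height} to finite words by $\varepsilon\cdot h=h$ and $ua\cdot h=u\cdot(a\cdot h)$, and let $Q_u=\set{h\mid u\cdot h=m}$.

We claim that the sets $Q_u$ are linearly ordered by inclusion. Let $y$ and $y'$ be vectors of heights $h<h'$. Then, $y'_{h'}=1$, and for each $l\ge h'$ we have $y_l\le y'_l$ if the number of negative functions among $f_{h'+1},\ldots,f_l$ is even, and $y_l\ge y'_l$ otherwise. This is because both vectors vanish above $h'$. By~\eqref{eq:pre} and induction on $l$, these conditions are preserved when the same map $\mathrm{pre}_a$ is applied to both vectors. Taking $l=m$, either $h\in Q_u$ implies $h'\in Q_u$ for all $u$, or the converse implication holds for all $u$. This rules out two incomparable sets.

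As each $Q_u$ contains $m$, there are at most $m+1$ such sets. They are the states of a deterministic automaton, since $Q_{ua}=\set{h\mid a\cdot h\in Q_u}$. For each prefix $u$ of a word $w$, we have $x_m(0)=1$ iff the height of $x(|u|)$ is in $Q_u$. So, for $w\in T_h$, almost all states of the run contain $h$ if $x_m(0)=1$, and almost all omit $h$ if $x_m(0)=0$. By Lemma~\ref{lem:height}, each value of $x_m(0)$ is therefore described by a union of at most $(m+1)^2$ pairs on the sequence of letters and automaton states.

Now, let $\Phi$ be unnested, with width $k$ and weight $W$, and assume that the values of its leaves are known. The inputs of its blocks are determined by the current state, so the cascades from Lemma~\ref{lem:normal} can be taken over $S$. For a block $\rX$, $\rU$, or $\rR$, a product of fixed deterministic Muller automata describes each of its five values by a constant number of pairs.

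For a fixed first state, the value of $\Phi$ is determined by the values of these blocks and by the bits $x_m(0)$ of four cascades per light block. There are at most $16^k\le W^4$ combinations. We enumerate them and distribute intersections over unions. This describes both $\Phi[j]$ and its complement by $W^{O(1)}$ pairs on the product of the MDP with all the automata, which has $|S|\cdot W^{O(1)}$ states. Thus, we can compute the maximal and the minimal probability of $\Phi[j]$. A comparison $\sim\lambda$ holds for all schedulers iff it holds for these two values. As before, we process the state subformulas from the inside out.

2. Take a quantified Boolean formula with variables $y_1,\ldots,y_n$, quantified in this order, and a matrix in conjunctive normal form with non-empty clauses. Let $v_{2i-1}$ and $v_{2i}$ be vertices for the literals $y_i$ and $\neg y_i$. A complete path of $G$ visits one of these two vertices for $i=1,\ldots,n$, then a vertex for a clause, then a copy $v'_c$ of a literal $v_c$ of this clause, and then $z$. The scheduler chooses the existential literals and the final copy. All other choices are random. Every distribution moves to $\bot$ with the same probability as in $\M_G$, so the formulas $\name A$ keep their meaning.

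Let $\Delta$ and $\Delta'$ be the selectors with $C_l=\set{v'_l}$ and with $R_l=\set{v_1,\ldots,v_l}$ and $R_l=\set{v_1,\ldots,v_{l-1}}$, respectively. Paths visit the vertices $v_l$ in increasing order. Hence, a complete path through $v'_c$ has a position satisfying $\Delta\wedge\neg\Delta'$ iff it visits $v_c$. So, the quantified formula is true iff some scheduler achieves $\rF(p\vee(\Delta\wedge\neg\Delta'))$ with probability one. This is expressed by $\neg\prob{<1}{\rF(p\vee(\Delta\wedge\neg\Delta'))}$, which has width three.
\end{proof}

\section{Related Work}

The closest work is Zimmermann's~\cite{Z}, which introduced both logics. Its algorithm for rPCTL combines automata of constant size with the result of Baier et al.~\cite{BKKMW}. We keep this scheme and contribute the automata for long blocks. For robust LTL, Anevlavis et al.~\cite{APNT} reduce the size of automata from $O(5^n)$ to $O(3^n)$ on a fragment with restricted implications. They already identify the coupling of bits by implications as an obstacle, and Theorem~\ref{thm:maximal} turns it into a hardness result. Like them, we compose automata that check the values of subformulas at all positions, known as temporal testers~\cite{PZ}.

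For classical LTL on Markov chains, the exponential bound is due to Courcoubetis and Yannakakis~\cite{CY}. Unambiguous automata were used for this problem by Couvreur et al.~\cite{CSS}, and backward determinism was studied by Carton and Michel~\cite{CM}. The fact that eventually formulas change their value at most once goes back at least to Sistla and Clarke~\cite{SC}. Benedikt et al.~\cite{BLW} use it to describe formulas with eventually and always operators by a disjoint union of exponentially many small UBAs. K\v{r}et\'insk\'y and Esparza~\cite{KE} evaluate such formulas in the limit from the letters that occur infinitely often. This leads to deterministic automata with up to doubly exponentially many states and exponentially many pairs~\cite{CGK}. We use the same two observations. What we add is that, within a block, one number per bit suffices as a state and polynomially many disjoint pairs suffice for the limit.

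Fragments of LTL have been classified by their operators and nesting depth~\cite{SC,DS}, and fragments have also been studied over MDPs~\cite{KV}. L\"uck and Meier~\cite{LM} prove hardness for parameters such as temporal depth and treewidth. Our reductions adapt familiar devices, namely the simulation of next by until (cf.~\cite{DS}) and paths avoiding forbidden pairs of vertices~\cite{GMO}.

\section{Conclusion}

On finite Markov chains, polynomial-time model-checking extends from rPCTL, which defines only PCTL properties there, to rPCTL$^*$ of any fixed width. Under standard complexity assumptions, the exponent has to grow linearly with the width, and no further operator can be admitted inside blocks.

We have not tried to optimize the degree of the polynomial in Theorem~\ref{thm:main}. Two other questions remain open: whether each increase of the width adds expressive power, and whether model-checking MDPs against arbitrary formulas of fixed width is in \pspace.

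\begin{thebibliography}{99}\small

\bibitem{APNT} T.~Anevlavis, M.~Philippe, D.~Neider, and P.~Tabuada. Being correct is not enough: Efficient verification using robust linear temporal logic. \emph{ACM Trans. Comput. Log.}, 23(2), 2022.

\bibitem{Arnold} A.~Arnold. Rational $\omega$-languages are non-ambiguous. \emph{Theor. Comput. Sci.}, 26, 1983.

\bibitem{ASB} A.~Aziz, V.~Singhal, and F.~Balarin. It usually works: The temporal logic of stochastic systems. In \emph{CAV}, 1995.

\bibitem{BK} C.~Baier and J.-P.~Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{BKKMW} C.~Baier, S.~Kiefer, J.~Klein, D.~M\"uller, and J.~Worrell. Markov chains and unambiguous automata. \emph{J. Comput. Syst. Sci.}, 136, 2023. See Theorem~3 of arXiv:1605.00950.

\bibitem{BLW} M.~Benedikt, R.~Lenhardt, and J.~Worrell. Two variable vs.\ linear temporal logic in model checking and games. arXiv:1303.4533, 2013.

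\bibitem{BdA} A.~Bianco and L.~de~Alfaro. Model checking of probabilistic and nondeterministic systems. In \emph{FSTTCS}, 1995.

\bibitem{CM} O.~Carton and M.~Michel. Unambiguous B\"uchi automata. \emph{Theor. Comput. Sci.}, 297, 2003.

\bibitem{CGK} K.~Chatterjee, A.~Gaiser, and J.~K\v{r}et\'insk\'y. Automata with generalized Rabin pairs for probabilistic model checking and LTL synthesis. In \emph{CAV}, 2013. arXiv:1304.5281.

\bibitem{CHKX} J.~Chen, X.~Huang, I.~A.~Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72(8), 2006.

\bibitem{CY} C.~Courcoubetis and M.~Yannakakis. The complexity of probabilistic verification. \emph{J. ACM}, 42(4), 1995.

\bibitem{CSS} J.-M.~Couvreur, N.~Saheb, and G.~Sutre. An optimal automata approach to LTL model checking of probabilistic systems. In \emph{LPAR}, 2003.

\bibitem{DS} S.~Demri and Ph.~Schnoebelen. The complexity of propositional linear temporal logics in simple cases. \emph{Inf. Comput.}, 174(1), 2002.

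\bibitem{GMO} H.~N.~Gabow, S.~N.~Maheshwari, and L.~J.~Osterweil. On two problems in the generation of program test paths. \emph{IEEE Trans. Software Eng.}, 2(3), 1976.

\bibitem{HJ} H.~Hansson and B.~Jonsson. A logic for reasoning about time and reliability. \emph{Formal Aspects Comput.}, 6(5), 1994.

\bibitem{KV} D.~Kini and M.~Viswanathan. Complexity of model checking MDPs against LTL specifications. In \emph{FSTTCS}, 2017.

\bibitem{KE} J.~K\v{r}et\'insk\'y and J.~Esparza. Deterministic automata for the (F,G)-fragment of LTL. In \emph{CAV}, 2012.

\bibitem{KS} A.~Ku\v{c}era and J.~Strej\v{c}ek. The stuttering principle revisited. \emph{Acta Informatica}, 41, 2005.

\bibitem{LM} M.~L\"uck and A.~Meier. LTL fragments are hard for standard parameterisations. arXiv:1504.06187, 2015.

\bibitem{PZ} A.~Pnueli and A.~Zaks. On the merits of temporal testers. In \emph{25 Years of Model Checking}. Springer, 2008.

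\bibitem{SC} A.~P.~Sistla and E.~M.~Clarke. The complexity of propositional linear temporal logics. \emph{J. ACM}, 32(3), 1985.

\bibitem{TN} P.~Tabuada and D.~Neider. Robust linear temporal logic. In \emph{CSL}, 2016.

\bibitem{Z} M.~Zimmermann. Robust probabilistic temporal logics. arXiv:2306.05806, 2023.

\end{thebibliography}

\end{document}
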